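# Bounds on the Pareto frontier of bi-objective 0–1 programs in terms of their test sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple objective programming; Non-dominated set; ϵ-constraint method; Algebraic test sets; Shattered sets

**Abstract.** The algebraic ϵ-constraint method obtains the Pareto frontier $\mathcal N$ of a bi-objective linear integer problem from a test set valid for every right-hand side. We ask whether a small test set can produce a long frontier. For the unbounded knapsack problem it can: $2n$ elements may produce $2^n$ points. For problems in $n$ binary variables, whose upper bounds are part of the right-hand side, we bound $|\mathcal N|$ in terms of the size $\tau$ of the test set, whatever the costs. With no further constraints, $|\mathcal N|\le\tau+1$. With any number of equations and arbitrary integer coefficients, $|\mathcal N|$ is at most quasi-polynomial in $n$ and $\tau$. With a fixed number of inequalities instead, the bound is polynomial if they are two-sided, and quasi-polynomial if they are one-sided with bounded coefficients.

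## 1. Introduction

An exact method for a bi-objective integer program has to list the whole Pareto frontier $\mathcal N$. With $n$ binary variables this set can have $2^n$ points, so it is natural to look for features of an instance that keep it short.

In Hartillo-Hermoso, Jiménez-Tafur and Ucha-Enríquez (2020), the problems of the ϵ-constraint method are solved by reduction with a test set $\mathcal T_{21}$, computed once as a Gröbner basis. The work depends on both $|\mathcal T_{21}|$ and $|\mathcal N|$, and their experiments show two opposite situations. For random unbounded knapsack problems with 50 items, the test set has at most 124 elements while the frontier reaches 841 points. For 0–1 knapsack problems with 30 items, the averages are about 27,000 elements and 20 points. They point to truncated Gröbner bases (Thomas & Weismantel, 1997) as a possible remedy.

This suggests the following question: *can a 0–1 problem have a small test set and a long frontier?* Their Theorem 3.2 attaches an element of $\mathcal T_{21}$ to each pair of consecutive non-dominated points. However, one element may serve exponentially many pairs, so no bound follows.

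In De Loera, Hemmecke, Onn, Rothblum and Weismantel (2009), the Graver basis is used as a set of edge directions of the integer hull. This bounds the number of *extreme supported* points of the frontier, but not the number of unsupported ones. In Beier and Vöcking (2004), the whole frontier of an unconstrained binary problem is bounded, but in expectation over random costs. We know of no earlier bound on the whole frontier in terms of a test set.

Let $\tau\le|\mathcal T_{21}|$ be the number of elements of the test set that change each binary variable by at most one unit, and let $\ell=\lceil\log_2(\tau+2)\rceil$. We prove the following bounds for every instance with $n$ binary variables.

| Further constraints | Upper bound for $\lvert\mathcal N\rvert$ | Theorem |
|---|---|---|
| None | $\tau+1$, which is attained | 3.1 |
| $m$ equations, entries in $[-\Delta,\Delta]$ | $(\tau+1)(n+1)^{2m\log_2(2m\Delta)}$ | 3.1 |
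| Any equations | $(2n)^{2\ell^6}$ | 3.2 |
| $m$ two-sided inequalities | $\sum_{i\le m+1}\binom{\tau}{i}$ | A.1 |
| $m$ one-sided inequalities, entries in $[-\Delta,\Delta]$ | $(n+1)^{4\ell(2m\Delta\ell+1)^m}$ | A.2 |

The third bound does not depend on the number of equations or on the size of the data. Thus no family of equality-constrained 0–1 programs has test sets of polynomial size and frontiers of exponential size. Such families do exist among unbounded knapsack problems.

The proofs turn sets shattered by the efficient solutions into elements of the test set. Pajor's lemma on shattered sets has been used to compare other combinatorial counts in Kozma and Moran (2013). For the third bound we also use a halving argument of Alon, Hanneke, Holzman and Moran (2022).

Section 2 fixes the notation and Section 3 contains the main theorems. Section 4 gives examples, Section 5 draws computational consequences and Section 6 concludes. Inequalities are treated in Appendix A.

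## 2. Preliminaries

We consider the problem

$$\min\ c_1(x),\,c_2(x)\quad\text{s.t.}\quad Ax=b,\quad Dx\le d,\quad x\in\{0,1\}^n,\tag{1}$$

with integer data, where $A$ or $D$ may be absent. Its ϵ-constraint problems, in standard form, are

$$\min\ c_2(x)\quad\text{s.t.}\quad Ax=b,\quad x+r=u,\quad Dx+y=d,\quad c_1(x)+s=\epsilon,\tag{2}$$

with non-negative integer variables $(x,r,y,s)$ and $u=(1,\dots,1)$. As in Hartillo-Hermoso et al. (2020), points are compared first by $c_2$, then by $c_1$, and finally by a fixed term order. *Optimal* means smallest for this ordering. The set $\mathcal X^\star$ contains the smallest efficient solution for each point of $\mathcal N$, so $|\mathcal X^\star|=|\mathcal N|$.

Let $\mathcal T_{21}$ be the reduced Gröbner basis of (2). We use two standard properties (Thomas, 1995; Sturmfels, 1996).

1. It is a test set for every right-hand side (RHS) $(b,u,d,\epsilon)$: from any non-optimal feasible point, subtracting some element gives a smaller feasible point.
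2. The positive parts of its elements are distinct, and they are the componentwise minimal non-optimal points. In particular, no test set valid for every RHS has fewer elements.

**Notation 1.** A *move* is a non-zero vector $z\in\{0,\pm1\}^n$. It *applies* to $x\in\{0,1\}^n$ if $x+z\in\{0,1\}^n$. A *part* of $z$ is a move that agrees with $z$ on its own support, and it is *proper* if it differs from $z$.

A *kernel move* is a move with $Az=0$. Adding it to $x$ amounts to subtracting
$$t(z)=(-z,\ z,\ Dz,\ c_1(z))$$
from $(x,r,y,s)$. We call $z$ *improving* if this makes the point smaller. Exactly one of $z$ and $-z$ is improving.

A *blocker* of an improving move $z$ is an improving kernel move $g$ that is a proper part of $z$ and satisfies
$$Dg\le (Dz)^+,\qquad c_1(g)\le c_1(z)^+.$$
An improving move without blockers is *primitive*. These are essentially the neighbors of Scarf (1986), and the next lemma is standard.

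**Lemma 2.1.** *Let $z$ be a kernel move. Then $t(z)\in\mathcal T_{21}$ if and only if $z$ is primitive.*

**Proof.** Let $z=z^+-z^-$ be primitive. Take the RHS
$$b=Az^-,\quad u=z^++z^-,\quad d=Dz^-+(Dz)^+,\quad \epsilon=c_1(z^-)+c_1(z)^+.$$
The point $x=z^-$ is feasible, and the only smaller feasible point is $x=z^+$. Hence $t(z)\in\mathcal T_{21}$.

Conversely, if $t(z)\in\mathcal T_{21}$ then $z$ is improving. A blocker $g$ would give a non-optimal point $t(g)^+\le t(z)^+$ different from $t(z)^+$, contradicting property 2. □

Thus $\tau$ is the number of primitive moves. We write $\tau^+$ for the number of those with $c_1(z)>0$. These have a positive last component, as do the elements that the algorithm uses to increase $\epsilon$.

An improving move with $c_1(z)\le0$ and $Dz\le0$ is *dominating*. Let $\mathcal E$ be the set of points of $\{0,1\}^n$, feasible or not, to which no dominating move applies. Then $\mathcal X^\star\subseteq\mathcal E$.

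A set $F\subseteq\{0,1\}^n$ *shatters* the moves $h_1,\dots,h_q$ if, for every $\sigma\in\{\pm1\}^q$, there is a point of $F$ to which all the $\sigma_jh_j$ apply. It shatters a set of coordinates if it shatters the corresponding unit vectors.

**Lemma 2.2.** *Suppose that $\mathcal E$ shatters $h_1,\dots,h_q$. Then their supports are disjoint, and no move $z=\sum\sigma_jh_j$ with $\sigma\in\{0,\pm1\}^q$ is dominating. If such a move has $Az=0$ and $Dz=0$, then $c_1(z)c_2(z)<0$.*

**Proof.** Two moves with opposite non-zero entries in some coordinate never apply to the same point, so the supports are disjoint. It follows that $z$ applies to a point of $\mathcal E$, so it is not dominating. For the last claim, change the sign so that $z$ is improving. Since it is not dominating, $c_1(z)>0$, and therefore $c_2(z)<0$. □

We need two counting tools. The first is Pajor's (1985) form of the Sauer–Shelah lemma.

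**Theorem 2.3.** *Every $F\subseteq\{0,1\}^n$ shatters at least $|F|$ sets of coordinates, the empty set included.*

**Lemma 2.4.** *Consider at most $\tau$ subsets of a set $Q$, each with more than $\ell$ elements. Some $Q'\subseteq Q$ with $|Q'|\ge|Q|/2$ contains none of them.*

**Proof.** Keep each element independently with probability $1/2$. Then delete one element from each given subset that survives entirely. The expected number of elements left is at least $|Q|/2-\tau2^{-\ell-1}>(|Q|-1)/2$. □

## 3. Main results

In this section (1) has no inequalities. Our first proposition produces an element of the test set with a prescribed support. It extends the familiar fact that the two middle sets of an additive ordering of the Boolean lattice are complementary (cf. Maclagan, 1999).

**Proposition 3.1.** *Let $p_1,\dots,p_k$, with $k\ge1$, be moves shattered by $\mathcal E$. Let $Z$ be the set of kernel moves of the form $\pm p_1\pm\dots\pm p_k$. Suppose that $Z\neq\emptyset$ and that*

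$(*)$ *every kernel move that is a part of an element of $Z$ is a signed sum of some of the $p_i$.*

*Then $Z$ contains a primitive move $z$ with $c_1(z)>0$.*

**Proof.** Choose $z\in Z$ minimizing $|c_1(z)|$. Since $Z=-Z$, Lemma 2.2 lets us assume $c_1(z)>0>c_2(z)$. Thus $z$ is improving.

Suppose that $g$ is a blocker of $z$. By $(*)$, Lemma 2.2 applies to $g$ and to $z-g$. As $g$ is improving, $c_1(g)>0$. As $c_1(g)\le c_1(z)$ and $c_1(z-g)\ne0$, we have $c_1(g)<c_1(z)$. Hence $z-2g$ belongs to $Z$ and satisfies $|c_1(z-2g)|<c_1(z)$, a contradiction. □

**Theorem 3.1.** *Suppose that (1) has no inequalities. Let $\rho$ be the largest size of a set of coordinates that contains the support of no kernel move. Then*
$$|\mathcal N|\le(\tau^++1)\sum_{i\le\rho}\binom ni .$$
*In particular, if there are no equations either, then*
$$|\mathcal N|\le\tau^++1 .\tag{3}$$
*If $A$ has $m\ge1$ rows and entries in $[-\Delta,\Delta]$, with $\Delta\ge1$, then $\rho\le2m\log_2(2m\Delta)$.*

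**Proof.** By Theorem 2.3, $\mathcal X^\star$ shatters at least $|\mathcal N|$ sets $S$ of coordinates. For each $S$, let $S'\subseteq S$ be a largest support of a kernel move, or the empty set if there is none. Kernel moves with disjoint supports can be added, so $|S\setminus S'|\le\rho$.

If $S'\ne\emptyset$, apply Proposition 3.1 to the unit vectors indexed by $S'$, for which $(*)$ is automatic. It shows that $S'$ is the support of a primitive move with $c_1>0$. There are therefore at most $\tau^++1$ choices for $S'$, and at most $\sum_{i\le\rho}\binom ni$ for $S\setminus S'$. Without equations every move is a kernel move, so $\rho=0$.

For the last claim, some $\rho$ columns of $A$ have $2^\rho$ different subset sums, so $2^\rho\le(\rho\Delta+1)^m$. With $\xi=\rho/m$ this gives
$$2^\xi\le m\Delta(\xi+1)\le 2m\Delta\,2^{\xi/2},$$
that is, $\xi\le2\log_2(2m\Delta)$. □

With many equations or large coefficients, a shattered set of coordinates may contain no kernel move at all. We then have to shatter kernel moves directly.

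An *atom* is a kernel move none of whose proper parts is a kernel move. Every kernel move is a sum of atoms that are parts of it and have disjoint supports. An improving atom is primitive, so there are at most $\tau$ atoms up to sign.

The next argument is the one used for partial concept classes in Alon et al. (2022).

**Proposition 3.2.** *Let $q$ be the largest size of a family of atoms shattered by $\mathcal X^\star$. Then $|\mathcal N|\le2^{q\ell^2}$.*

**Proof.** Let $\mathcal A$ be the set of improving atoms $g$ such that $\mathcal X^\star$ shatters $\{g\}$. For $F\subseteq\mathcal X^\star$, let $\operatorname{sh}(F)$ be the number of subsets of $\mathcal A$ shattered by $F$. It is zero only when $F=\emptyset$. Let $F_g$ be the set of points of $F$ to which $g$ applies.

Fix $g\in\mathcal A$. A set shattered by $F_g$ or by $F_{-g}$ is shattered by $F$ and does not contain $g$. If it is shattered by both, it remains shattered by $F$ when $g$ is added. Hence
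$$\operatorname{sh}(F)\ge\operatorname{sh}(F_g)+\operatorname{sh}(F_{-g}),$$
and we can choose $\bar g\in\{g,-g\}$ with $\operatorname{sh}(F_{\bar g})\le\operatorname{sh}(F)/2$.

If $x\ne x'$ belong to $F$, some atom is a part of $x'-x$. It applies to $x$, and its negative applies to $x'$. So one of these two points lies in some $F_{\bar g}$, and consequently
$$|F|\le1+\sum_{g\in\mathcal A}|F_{\bar g}| .$$

We deduce by induction on $j$ that $\operatorname{sh}(F)<2^{j+1}$ implies $|F|\le(\tau+1)^j$. For $j=0$ all the $F_{\bar g}$ are empty. For $j\ge1$ we have $1+\tau(\tau+1)^{j-1}\le(\tau+1)^j$. Finally, $\operatorname{sh}(\mathcal X^\star)\le(\tau+1)^q\le2^{q\ell}$, so we may take $j=q\ell$. □

It remains to bound $q$. Shattered atoms need not satisfy $(*)$, because their sum may split into kernel moves that cut across them. We show that each failure of $(*)$ yields a more finely divided atom, and that this cannot go on for long.

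**Proposition 3.3.** *If $\mathcal X^\star$ shatters the atoms $h_1,\dots,h_q$, then $q\le2\ell^4\log_2(2n)$.*

**Proof.** Call the supports of the $h_j$ *blocks*. An atom $g$ is *adapted* if its support lies in the union of the blocks and its restriction to the $j$th block is either zero or a part of $h_j$ or of $-h_j$, for every $j$. Let $\beta(g)$ be the number of blocks that $g$ meets, and define its *density*
$$\delta(g)=\frac{\beta(g)}{|\operatorname{supp}g|}\in\Big[\frac1n,\,1\Big].$$
By Lemma 2.4, we can retain $q'\ge q/2$ blocks so that every adapted atom supported in them has $\beta(g)\le\ell$. From now on we use only these blocks.

1\) *Let $g_1,\dots,g_\ell$ be adapted atoms of density at least $\delta_0$, no two of which meet the same block. Then the blocks that they meet support an adapted atom of density at least $(1+\ell^{-2})\delta_0$.*

For a non-empty $J\subseteq\{1,\dots,\ell\}$, let $p_1,\dots,p_k$ be the non-zero restrictions of the $g_j$, $j\in J$, to single blocks. Thus
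$$k=\sum_{j\in J}\beta(g_j)\le\ell^2 .$$
The $p_i$ lie in different blocks and each is a part of some $\pm h_j$, so $\mathcal X^\star$ shatters them. Their set $Z$ is non-empty, since it contains $\sum_{j\in J}g_j$.

If $(*)$ held for every $J$, Proposition 3.1 would give $2^\ell-1>\tau$ primitive moves with different supports. So $(*)$ fails for some $J$. That is, some $z\in Z$ has a part $g$ with $Ag=0$ whose support contains some, but not all, of the support of one $p_i$.

Decompose $g$ and $z-g$ into atoms $g'_1,\dots,g'_t$ with disjoint supports. They are parts of $z$, hence adapted. Each of the $k$ blocks met by $z$ is met by one of them, and the block of $p_i$ is met by at least two. Therefore
$$\sum_a\beta(g'_a)\ge k+1,\qquad \sum_a|\operatorname{supp}g'_a|=\sum_{j\in J}|\operatorname{supp}g_j|\le\frac{k}{\delta_0}.$$
So some $g'_a$ has density at least $(1+1/k)\delta_0\ge(1+\ell^{-2})\delta_0$.

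2\) *For every $\nu\ge0$, any $1+\nu\ell^2$ blocks support an adapted atom of density at least $(1+\ell^{-2})^\nu/n$.*

For $\nu=0$, take $h_j$ itself. Suppose that the claim holds for $\nu$, and consider $1+(\nu+1)\ell^2$ blocks. Apply the claim $\ell$ times, each time setting aside the blocks met by the atom obtained. Each atom meets at most $\ell$ blocks, so at least $1+\nu\ell^2$ blocks are always available. Part 1), applied to these $\ell$ atoms, gives the claim for $\nu+1$.

3\) Take $\nu=\ell^2(\lfloor\log_2n\rfloor+1)$. Since $(1+\ell^{-2})^{\ell^2}\ge2$, the density in part 2) would exceed 1. Hence there are fewer than $1+\nu\ell^2$ retained blocks, and $q\le2q'\le2\ell^4\log_2(2n)$. □

Propositions 3.2 and 3.3 together give our general bound.

**Theorem 3.2.** *Suppose that (1) has no inequalities. For any $A$, $b$, $c_1$ and $c_2$,*
$$|\mathcal N|\le(2n)^{2\ell^6},\qquad \ell=\lceil\log_2(\tau+2)\rceil .$$

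For instance, a family of such problems with $|\mathcal N|\ge2^{\Omega(n)}$ has test sets with at least $2^{\Omega((n/\log n)^{1/6})}$ elements.

**Remark 1.** Truncation does not avoid these bounds. Let $\epsilon^\star$ be the largest value of $c_1$ on $\mathcal N$. The Gröbner basis truncated at the RHS $(b,\mathbf 1,\epsilon^\star)$ keeps the elements that are differences of two feasible points (Thomas & Weismantel, 1997; Malkin, 2006).

Every primitive move $z$ counted in this section has $\{z\}$ shattered by $\mathcal X^\star$. Choose a sign $\sigma$ with $c_1(\sigma z)\le0$ and a point $x\in\mathcal X^\star$ to which $\sigma z$ applies. Both $x$ and $x+\sigma z$ are feasible for that RHS, so $t(z)$ is kept. Theorems 3.1 and 3.2 therefore hold with $\tau$ and $\tau^+$ counted in the truncated basis.

## 4. Working examples

**A small instance.** Take $n=3$, no constraints, $c_1=(1,2,4)$ and $c_2=-(2,3,4)$. Every point except $(0,0,1)$ is efficient, so $|\mathcal N|=7$. The shattered sets are the seven proper subsets of $\{1,2,3\}$. For the six non-empty ones, Proposition 3.1 gives the moves
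$$e_1,\quad e_2,\quad e_3,\quad e_2-e_1,\quad e_3-e_1,\quad e_3-e_2,$$
with last components $s=1,2,4,1,3,2$. The only other primitive move is $e_1+e_2-e_3$, which is dominating. So (3) is an equality.

**Equality for short and for long frontiers.** The Bi-objective Binary Value problem has $n+1$ non-dominated points. The test set obtained for it in Hartillo-Hermoso et al. (2020, Proposition A.2) has $\tau^+=n$, so it attains (3).

At the other extreme, take $c_1=-c_2=(1,2,\dots,2^{n-1})$, for which $|\mathcal N|=2^n$. A move is improving when its last non-zero entry is $+1$. If an earlier entry is also $+1$, the part formed by the entries up to that one is a blocker. Hence each support carries at most one primitive move, and $\tau=\tau^+=2^n-1$.

This example also shows that validity for other upper bounds matters. For $u=\mathbf 1$ alone, the $n$ moves $e_j-\sum_{i<j}e_i$ would suffice.

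**No converse.** For $c_1=-c_2=(1,\dots,1,n)$ there are $2n$ non-dominated points. Yet all the $2^{n-1}$ moves $e_n-\sum_{j\in J}e_j$, with $J\subseteq\{1,\dots,n-1\}$, are primitive.

**Unbounded variables.** Without upper bounds the answer to our question changes, even for a small capacity.

**Proposition 4.1.** *There is a bi-objective unbounded knapsack problem with $n+1$ items of weight 1 and capacity $n$ for which $|\mathcal T_{21}|\le2n$ and $|\mathcal N|\ge2^n$, with a suitable lexicographic tie-break.*

**Proof.** Put $v_0=0$, $v_j=2^{j-1}$ for $1\le j\le n$, and $K=2^n$. Item $j$ has profits $K-v_j$ and $K+v_j$, so we minimize
$$c_1=\sum_j(v_j-K)x_j,\qquad c_2=-\sum_j(v_j+K)x_j .$$
Every full knapsack minimizes $c_1+c_2$ and is therefore efficient. On full knapsacks, $\sum v_jx_j$ takes all the values $0,\dots,2^n-1$. Thus $|\mathcal N|\ge2^n$.

The ϵ-constraint problems have equations $\sum x_j+y=b$ and $c_1(x)+s=\epsilon$. Break ties lexicographically, starting with $x_1,\dots,x_n$. The following $2n$ operations make a point smaller:

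- add item 0, if $y\ge1$;
- replace item $j$ by item $j+1$, if $s\ge v_{j+1}-v_j$, for $0\le j<n$;
- replace two copies of item $j$ by items $j+1$ and 0, for $1\le j<n$.

Consider a feasible point, for any RHS, where none of them is possible. Then $y=0$, so $\sum v_jx_j+s=\epsilon+Kb$. For $1\le j<n$ we have $x_j\le1$, and $x_j=1$ implies $s<v_j$. Moreover, $x_0>0$ implies $s=0$.

Expand $\epsilon+Kb$ greedily as a sum of copies of $v_n$ followed by distinct smaller powers of 2. The conditions above say that $x$ consists of the first $b$ terms, padded with item 0 if there are fewer. So the point is unique, and it must be the optimum. The $2n$ operations therefore form a test set. □

## 5. Computational consequences

Suppose that (1) has no equations. Dynamic programming in the style of Nemhauser and Ullmann (1969) keeps, at stage $j$, the componentwise minimal vectors $(Dx,c_1(x),c_2(x))$ attained with the first $j$ variables. The next list is obtained by adding variable $j+1$ and filtering. The frontier is read off from the last list.

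**Corollary 5.1.** *Without constraints, dynamic programming computes $\mathcal N$ with $O(n(\tau^++1))$ additions and comparisons. With a fixed number of two-sided inequalities and no equations, the number of operations is polynomial in $n$ and $\tau$.*

**Proof.** For each vector in the $j$th list, the smallest point attaining it belongs to the set $\mathcal E$ of the problem restricted to the first $j$ variables. Primitive moves of that problem are primitive for the whole problem, because the definition only involves their parts.

Without constraints, each list is the frontier of the restricted problem, so it has at most $\tau^++1$ entries by (3). Each stage is then a merge of two sorted lists. With two-sided inequalities, use Theorem A.1 and filter by pairwise comparisons. □

Hence, on *every* unconstrained binary instance, dynamic programming finishes within a factor $O(n)$ of the number of operations needed just to list the test set, even a truncated one.

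Inequality (3) also has a single-objective reading, since (2) is then a 0–1 knapsack problem with capacity $\epsilon$. Its optimal value, as a function of the capacity, has at most $\tau^+$ jumps.

## 6. Conclusions

For 0–1 programs with equality constraints, a small test set forces a short Pareto frontier. The relation is linear and sharp without constraints, and at most quasi-polynomial for arbitrary equations. It survives truncation and fails for unbounded knapsack problems. The latter can therefore spread the cost of a small Gröbner basis over exponentially many non-dominated points, which equality-constrained binary problems cannot do.

Two questions remain open. We do not know whether the bound of Theorem 3.2 can be made polynomial. We also have no bound for one-sided inequalities that is independent of their coefficients, even for a single knapsack constraint.

## Appendix A. On problems with inequality constraints

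Here (1) has no equations, so every move is a kernel move. We bound $|\mathcal E|$, which is at least $|\mathcal N|$.

**Theorem A.1.** *Suppose that the constraints are $d'\le Bx\le d''$, where $B$ has $m$ rows, so that $D=\binom{B}{-B}$. Then*
$$|\mathcal N|\le|\mathcal E|\le\sum_{i\le m+1}\binom{\tau}{i}.$$
*For $|\mathcal E|$, the exponent $m+1$ cannot be lowered.*

**Proof.** By Theorem 2.3, it suffices to write each non-empty set $S$ shattered by $\mathcal E$ as a union of at most $m+1$ supports of primitive moves.

Choose a move $z$ with support $S$ that minimizes $\|Bz\|_1$. Split it into as many parts $g_1,\dots,g_t$ with disjoint supports as possible, subject to
$$|Bg_1|+\dots+|Bg_t|=|Bz|\quad\text{componentwise}.$$
If $g$ were a blocker of $\pm g_i$, each entry of $Bg$ would lie between zero and the corresponding entry of $\pm Bg_i$. Then $g_i$ could be split further. Hence $g_i$ or $-g_i$ is primitive.

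If $Bg_i$ and $Bg_j$, with $i\ne j$, were non-zero in the same row, then $\|B(z-2g_i)\|_1<\|Bz\|_1$. So at most $m$ of the parts have $Bg_i\ne0$.

The other parts, if any, add up to a move in the kernel of $B$, with some support $S'$. Since $Dg\le0$ is equivalent to $Bg=0$, the proof of Proposition 3.1 applies to the unit vectors indexed by $S'$, with $B$ in place of $A$. It gives one primitive move with support $S'$, which proves the bound.

For the last claim, take $m+1$ groups of $k$ variables. Let row $i$ of $B$ be $(1,2,\dots,2^{k-1})$ on group $i$, and let $c_1=-c_2$ be this vector on the last group. All other coefficients are zero. No move is dominating, so $|\mathcal E|=2^{k(m+1)}$.

An improving move that meets several groups is blocked by its restriction to one of them. Inside a group, a move whose last non-zero entry equals an earlier entry splits into two parts whose weighted sums have the same sign. If the move is improving, one of these parts is a blocker. Hence $\tau\le(m+1)(2^k-1)$. □

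The last result covers the 0–1 knapsack and multi-knapsack formulations with bounded weights. We use the Steinitz lemma as in Eisenbrand and Weismantel (2020). It states that vectors of $\mathbb R^m$ with norm at most $M$ and sum zero can be ordered so that all partial sums have norm at most $mM$ (Grinberg & Sevast'yanov, 1980).

**Theorem A.2.** *Suppose that $D$ has $m\ge1$ rows and entries in $[-\Delta,\Delta]$, with $\Delta\ge1$. Then*
$$|\mathcal N|\le|\mathcal E|\le(n+1)^{4\ell(2m\Delta\ell+1)^m}.$$

**Proof.** Put $W=(2m\Delta\ell+1)^m$. By Theorem 2.3, it suffices to show that every set $S$ shattered by $\mathcal E$ has $|S|\le4\ell W$. By Lemma 2.4, there is $R\subseteq S$ with $|R|\ge|S|/2$ in which every primitive move has at most $\ell$ non-zero entries.

If no move supported in $R$ has $Dz=0$, the columns indexed by $R$ are distinct and $|R|\le W$. Otherwise, fix a largest support in $R$ of such a move. It misses at most $W$ elements of $R$, for the same reason. Among the moves with this support and $Dz=0$, choose $z$ minimizing $|c_1(z)|$. By Lemma 2.2 we may assume $c_1(z)>0>c_2(z)$.

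Let $V$ be the set of improving parts $w$ of $z$ with $Dw\le0$. Then $z\in V$. Also $c_1>0$ on $V$, because no move supported in $S$ is dominating.

Put $w_0=0$. While $w_j\ne z$, consider the elements of $V$ whose support strictly contains that of $w_j$. Let $w_{j+1}$ be one with the least $c_1$ and, subject to this, the smallest support. Then $c_1(w_{j+1})\ge c_1(w_j)$, since for $j\ge1$ the move $w_{j+1}$ was also a candidate at the previous step.

We claim that $g_j=w_{j+1}-w_j$ is primitive up to sign. If $g_j$ is improving and has a blocker $g$, put $w=w_j+g$. If $-g_j$ is improving and has a blocker $g$, put $w=w_{j+1}+g$. In both cases $w$ is an improving part of $z$, and
$$Dw\le\max(Dw_j,Dw_{j+1})\le0,\qquad c_1(w)\le c_1(w_{j+1}).$$
Its support lies strictly between those of $w_j$ and $w_{j+1}$. This contradicts the choice of $w_{j+1}$ and proves the claim.

Thus $z=g_0+\dots+g_{t-1}$, where each $g_j$ has at most $\ell$ non-zero entries and $c_1(g_j)\ge0$. Suppose that a proper non-empty subsum $v$ has $Dv=0$. By Lemma 2.2, $c_1(v)$ and $c_1(z-v)$ are non-zero, hence positive. Then $z-2v$ contradicts the choice of $z$.

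Consequently, in any order, the partial sums of the $Dg_j$ are distinct. These vectors have sum zero and maximum norm at most $\Delta\ell$, so the Steinitz lemma gives $t\le W$. We conclude that $|R|\le W+\ell W\le2\ell W$. □
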